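# Stale Model Averaging in Asynchronous Federated Learning: Staleness Costs Less Than One Client per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a common form of Asynchronous Federated Learning (AFL), the server averages the models returned by a random cohort of $J$ clients, each of which started from an outdated global model. We ask how much of the information in the clients' data survives this averaging.

We prove a central limit theorem for strongly convex, heterogeneous clients that take several local steps. Staleness multiplies the synchronous covariance of the averaged iterate by an explicit scalar $\rho$, which does not depend on the objective. For $C$ clients with fixed delays, mean delay $\bar\tau$, and at least one undelayed client,
$$\frac1\rho=1-\frac{C-J}{J(C-1)}\cdot\frac{\bar\tau}{1+\bar\tau}.$$
A cohort of one therefore loses the factor $1+\bar\tau$, whereas a cohort of two loses less than a factor of two, however large the delays are.

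More generally, when delays are bounded and independent across clients and rounds, AFL with $J\ge2$ clients per round is asymptotically at least as accurate as synchronous training with $J-1$. We also obtain the sharp worst-case loss for FedAsync mixing, the limit law of the last iterate, and a finite-horizon bound for convex losses.

**Index Terms:** Federated learning, staleness, client sampling, Polyak–Ruppert averaging, renewal sequences.

## I. Introduction

Federated Learning (FL) trains one model on data that remain with many clients. An asynchronous server avoids waiting for slow clients by accepting work that began from an old model. It can add the returned *update* to its current model, or it can average the returned *models*. The second rule appears in FedAsync [2] and in the AFL algorithm of Forootani and Iervolino [1].

Adding updates is well understood. Averaged stochastic gradient descent has asymptotic covariance $H^{-1}\Sigma H^{-1}$, where $H$ is the Hessian and $\Sigma$ is the gradient covariance at the optimum [3]. Duchi, Chaturapruek and Ré [4] showed that asynchrony leaves this covariance unchanged. Finite-time bounds for this rule have been developed in [5]–[7]. Gaussian limits and long-run covariances are also known for federated methods with synchronous rounds [8]–[10].

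Less is known about averaging models. Deterministic schemes that average iterates admit step sizes independent of the delays [11], [12]. The stochastic analysis in [2] assumes bounded gradients and gives an upper bound that grows with the maximum delay. We know of no earlier limit law for this rule.

### A. Motivation

The algorithm in [1] combines three ingredients: client-specific delays, a cohort drawn without replacement, and model averaging. Its analysis writes the server increment as a sum of stochastic gradients. Under model averaging, the increment also contains the difference between the stale starting points and the current model. Drawing a cohort thus samples old versions of the model as well as data.

This term is not negligible. Some versions are read by many clients and others by none, so the gradients stored in them receive unequal weight. With one client per round, an update that nobody reads is lost. We ask what this costs and whether the cost grows with the delays. Our proofs do not use the convergence theorem of [1].

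### B. Contributions

(i) We find the exact limit laws of the averaged iterate and of the last iterate (Theorem 1). In contrast with [4], staleness changes the leading covariance, by a factor $\rho$.

(ii) We evaluate $\rho$. For fixed or i.i.d. delays under plain averaging, it depends on the delays only through their mean and a greatest common divisor. With mixing weight $\alpha$, its supremum over independent delays is exactly $J/(J-\alpha)$ (Lemma 2).

(iii) We show that staleness costs less than one client per round (Corollary 1), and characterize the schedules for which it costs nothing (Lemma 1).

(iv) We prove a finite-horizon bound whose leading noise term carries the same factor $\rho$ (Theorem 2). It gives a linear speedup in $J$ without bounded gradients.

Several tools come from elsewhere. Averaging with random weights is studied in the $q$-model [13] and the random average process [14], and renewal descriptions of ancestry appear in seed bank models [15]. Lemma 3 uses the series construction for linear ARCH processes [16]. Staleness-augmented potentials are common in asynchronous analysis; see, for example, [17]. The last step of Theorem 1 follows [3].

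Section II collects notation and assumptions, and Section III defines the algorithm. Section IV studies the factor $\rho$, and Section V proves the convergence results. Section VI gives examples and Section VII concludes.

## II. Preliminaries and Main Assumptions

**a) Notation.** There are $C\ge2$ clients, $J$ of which take part in each round, and each takes $I$ local steps. We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and use $\Rightarrow$ for convergence in distribution. A martingale difference sequence is abbreviated m.d.s. The letter $c_0$ denotes constants that do not depend on time. The objective is
$$\mathcal F(x)=\frac1C\sum_{c=1}^C\mathcal F_c(x),\qquad \mathcal F_c(x)=\mathbb E_{\xi\sim\mathcal D_c}f_c(x;\xi),\qquad x\in\mathbb R^d .$$

**b) Key mathematical concepts.** We use the following classical facts.

- **Sampling without replacement** (cf. [1, Lemma 3]). The mean of $J$ vectors drawn uniformly without replacement from $C$ has covariance $\kappa$ times the population covariance, where
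$$\kappa=\frac{C-J}{J(C-1)}\le\frac1J .$$

- **Smooth convex functions.** If $f$ is convex and $L$-smooth, then
$$\|\nabla f(x)-\nabla f(y)\|^2\le 2L\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).\tag{1}$$

- **Renewal theorem** [18, Ch. XIII]. Let $q$ be a law on $\{1,\dots,K\}$ with mean $m$ and period $g=\gcd\{k:q_k>0\}$. Its renewal sequence is defined by $u_j=0$ for $j<0$, $u_0=1$, and $u_j=\sum_kq_ku_{j-k}$ for $j\ge1$. It vanishes off the multiples of $g$, and $u_{gj}\to g/m$ geometrically fast.

- **Chung's lemma** [19]. Let $\gamma_t=\gamma_0t^{-a}(1+O(1/t))$ with $0<a<1$, and let $\beta,r>0$. If $s_t=(1-(\beta+o(1))\gamma_t)s_{t-1}+(1+o(1))\gamma_t^{r+1}$, then $s_t/\gamma_t^r\to1/\beta$. If $0\le s_t\le(1-\beta\gamma_t)s_{t-1}+O(\gamma_t^{r+1})$, then $s_t=O(\gamma_t^r)$.

- **Martingale central limit theorem** [20, Cor. 3.1]. Suppose a square-integrable martingale difference array satisfies the Lindeberg condition, and its summed conditional covariances converge in probability to a deterministic matrix. Then its row sums converge to the centered Gaussian law with that covariance.

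### A. Assumptions

**Assumption 1 (Smoothness and convexity).** Every $f_c(\cdot;\xi)$ is convex and $L$-smooth. The function $\mathcal F$ has a minimizer $x^*$, and $\mathbb E\|\nabla f_c(x^*;\xi)\|^2<\infty$ for each $c$.

**Assumption 2 (Strong convexity).** Every $\mathcal F_c$ is $\mu$-strongly convex. The Hessian $H=\nabla^2\mathcal F(x^*)$ exists, and $\|\nabla\mathcal F(x)-H(x-x^*)\|\le M\|x-x^*\|^2$ for some $M$ and all $x$.

Heterogeneity and gradient noise enter through
$$\Sigma_{\rm het}=\frac1C\sum_c\nabla\mathcal F_c(x^*)\nabla\mathcal F_c(x^*)^\top,\qquad \Sigma_{\rm loc}=\frac1C\sum_c\operatorname{Cov}\nabla f_c(x^*;\xi).$$

## III. Problem Formulation

Fix a mixing weight $\alpha\in(0,1]$ and deterministic learning rates $\lambda_t>0$. Set $x_t=x_0$ for $t\le0$.

> **Algorithm 1 (AFL with model averaging).** In round $t=1,2,\dots$:
> 1. Each client $c$ in the cohort $S_t$ starts from $y_{c,t,0}=x_{t-1-\tau_{c,t}}$.
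> 2. For $0\le i<I$, it sets $y_{c,t,i+1}=y_{c,t,i}-\lambda_t\nabla f_c(y_{c,t,i};\xi_{c,t,i})$.
> 3. The server sets $x_t=(1-\alpha)x_{t-1}+\frac\alpha J\sum_{c\in S_t}y_{c,t,I}$.

The case $\alpha=1$ with fixed delays $\tau_{c,t}=\tau_c$ is the averaging rule of [1]. The case $J=1$ is FedAsync [2] with a constant mixing weight and no proximal term. The averaged iterate is $\bar x_T=\frac1T\sum_{t=0}^{T-1}x_t$.

**Assumption 3 (Schedule).** The cohorts $S_t$, the delay vectors $(\tau_{c,t})_{c\le C}$ and the samples $\xi_{c,t,i}\sim\mathcal D_c$ are mutually independent, with laws that do not depend on $t$. Moreover $|S_t|=J$, $\Pr(c\in S_t)=J/C$, and $\tau_{c,t}\in\{0,\dots,\tau_{\max}\}$.

The delays within one round may have any joint law. We call the schedule **standard** if $S_t$ is a uniform $J$-subset and the delays of different clients are independent. This includes fixed delays, and also the randomly drawn staleness in the experiments of [2].

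For the analysis, we define $y_{c,t,i}$ for every client, sampled or not. We extend the random inputs to $t\in\mathbb Z$ and let $\mathcal G_t$ be generated by the inputs up to round $t$.

Put $K=\tau_{\max}+1$ and $\eta_t=\alpha I\lambda_t$. Algorithm 1 then reads
$$x_t=\sum_{k=1}^Kp_{t,k}\,x_{t-k}-\eta_tG_t,\tag{2}$$
where
$$p_{t,k}=(1-\alpha)\mathbf 1\{k=1\}+\frac\alpha J\,\#\{c\in S_t:\tau_{c,t}=k-1\},$$
$$G_t=\frac1{JI}\sum_{c\in S_t}\sum_{i<I}\nabla f_c(y_{c,t,i};\xi_{c,t,i}).$$

Let $\varepsilon_t$ be $G_t$ with every $y_{c,t,i}$ replaced by $x^*$. The pairs $(p_t,\varepsilon_t)$ are i.i.d., although $p_t$ and $\varepsilon_t$ may be correlated. We have $\mathbb E\varepsilon_t=0$, and we set $\Sigma=\operatorname{Cov}\varepsilon_t$. For uniform cohorts,
$$\Sigma=\Sigma_J:=\frac{C-J}{J(C-1)}\Sigma_{\rm het}+\frac1{JI}\Sigma_{\rm loc}.\tag{3}$$

Let $q_k=\mathbb Ep_{t,k}$. This law has mean $m=1+\alpha\bar\tau$, where $\bar\tau=\frac1C\sum_c\mathbb E\tau_{c,t}$. Let $g$ be its period and $u$ its renewal sequence. Note that $g=1$ whenever $\alpha<1$ or a zero delay has positive probability. Define
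$$h_{t,j}=\sum_k(p_{t,k}-q_k)u_{j-k},\qquad \chi_j=\mathbb Eh_{t,j}^2,\qquad \chi=\sum_{j\ge1}\chi_j,\qquad \rho=\frac1{1-\chi}.\tag{4}$$

## IV. Theoretical Requisites for the Convergence Analysis

Let $r_k=\sum_{l>k}q_l$, so that $r_0=1$ and $\sum_{k\ge0}r_k=m$. For any sequence $w$, write $[w]_t=\sum_{k\ge0}r_kw_{t-k}$. Since $r_{k-1}-r_k=q_k$,
$$[w]_t-[w]_{t-1}=w_t-\sum_kq_kw_{t-k}.\tag{5}$$

The first lemma explains why so few features of the delays matter.

**Lemma 1.** Let $\nu_j=\sum_kq_k(u_{j-k}-u_j)^2$. Then
$$\sum_{j\ge1}\nu_j=1-\frac gm .$$
Consequently $1\le\rho\le m/g$. Moreover, $\rho=1$ if and only if $p_t=q$ almost surely.

*Proof.* Applying (5) to $u$ gives $[u]_j=[u]_0=1$ for all $j\ge0$. Applying it to $u^2$ gives, for $j\ge1$,
$$\nu_j=\sum_kq_ku_{j-k}^2-u_j^2=[u^2]_{j-1}-[u^2]_j .$$
We have $[u^2]_0=1$. The renewal theorem gives $u_j^2-(g/m)u_j\to0$, so $[u^2]_j\to g/m$. The identity follows by telescoping.

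Since $h_{t,j}=\sum_kp_{t,k}(u_{j-k}-u_j)$, Jensen's inequality gives $\chi_j\le\nu_j$. Hence $\rho\le m/g$.

If $p_t=q$, then $h_t=0$. Otherwise, let $k$ be the first index with $p_{t,k}\ne q_k$. Then $h_{t,k}=p_{t,k}-q_k\neq0$. ∎

The next lemma evaluates $\rho$.

**Lemma 2.** Consider a standard schedule.

(a) If $\alpha=1$ and the delays are fixed, then $1/\rho=1-\kappa(1-g/m)$.

(b) If $\alpha=1$ and the delays are identically distributed, then $J/\rho=J-1+g/m$.

(c) In every case, $\chi\le\frac\alpha J(1-g/m)$. The supremum of $\rho$ over standard schedules is $J/(J-\alpha)$, read as $\infty$ when $J=\alpha=1$.

*Proof.* Fix $j\ge1$ and let $U_c=u_{j-1-\tau_{c,t}}$. Then $h_{t,j}$ is the centered version of $\frac\alpha J\sum_{c\in S_t}U_c$.

Let $A_j$ be the population variance of the numbers $\mathbb EU_c$, and let $A_j'=\frac1C\sum_c\operatorname{Var}U_c$. Conditioning on $S_t$ gives
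$$\chi_j=\alpha^2\big(\kappa A_j+A_j'/J\big).$$

Let $\tau$ be the delay of a uniformly chosen client. Then $A_j+A_j'=\operatorname{Var}u_{j-1-\tau}$. The number $\nu_j$ is the variance of $u_{j-k}$ when $k\sim q$, and $q$ is a mixture that gives weight $\alpha$ to the law of $1+\tau$. Therefore $\nu_j\ge\alpha(A_j+A_j')$, with equality if $\alpha=1$.

In case (a) we have $A_j'=0$, and in case (b) we have $A_j=0$. In general, $\kappa\le1/J$ gives $\chi_j\le\alpha\nu_j/J$. Summing over $j$ and using Lemma 1 proves (a), (b) and the inequality in (c).

For sharpness, let the delays be i.i.d., equal to $N$ with probability $\epsilon\in(0,1)$ and to $0$ otherwise. With $\delta_j=u_{j-1}-u_{j-1-N}$,
$$\chi_j=\frac{\alpha^2}{J}\epsilon(1-\epsilon)\delta_j^2,\qquad \nu_j=\alpha\epsilon(1-\alpha\epsilon)\delta_j^2 .$$
Lemma 1 now gives
$$\chi=\frac\alpha J\cdot\frac{1-\epsilon}{1-\alpha\epsilon}\cdot\frac{\alpha\epsilon N}{1+\alpha\epsilon N}.$$
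Letting $N\to\infty$ and then $\epsilon\to0$ gives $\chi\to\alpha/J$. ∎

**Remark 1.** Independence across clients is essential. If $\alpha=1$ and all clients share one random delay in each round, then $\chi_j=\nu_j$. In that case $\rho=m/g$, even with full participation.

For the rest of this section, assume $g=1$. Since $\sum_k(p_{t,k}-q_k)=0$, there is $\theta<1$ such that, for $j\ge1$ and $1\le k\le K$,
$$|u_{j-k}-1/m|\le c_0\theta^j,\qquad |h_{t,j}|\le c_0\theta^j.\tag{6}$$

Define the operator
$$(\mathcal Aw)_t=\sum_{j\ge1}h_{t,j}w_{t-j}.$$
The vector $h_t$ is centered and independent of $\mathcal G_{t-1}$. Hence $\mathcal Aw$ is an m.d.s. whenever $w$ is adapted. If $w$ is itself an m.d.s., the cross terms vanish and
$$\operatorname{Cov}(\mathcal Aw)_t=\sum_{j\ge1}\chi_j\operatorname{Cov}w_{t-j}.\tag{7}$$

The following lemma constructs the noise that effectively drives the algorithm.

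**Lemma 3.** The series $n=\sum_{s\ge0}\mathcal A^s\varepsilon$ defines a stationary ergodic m.d.s. with $n=\mathcal An+\varepsilon$ and $\operatorname{Cov}n_t=\rho\Sigma$. If $\varepsilon_t$ is replaced by $0$ for $t\le0$, the resulting sequence $n^+$ satisfies $\operatorname{Cov}n_t^+\preceq\rho\Sigma$.

*Proof.* By (7), $\|(\mathcal A^s\varepsilon)_t\|_2^2=\chi^s\operatorname{tr}\Sigma$. Since $\chi<1$, the series converges in $L^2$ to an m.d.s. that solves the equation. It is a fixed measurable function of the shifted i.i.d. inputs, so it is stationary and ergodic.

The possible correlation between $h_t$ and $\varepsilon_t$ has no effect, because
$$\mathbb E[(\mathcal An)_t\varepsilon_t^\top]=\sum_j\mathbb E[n_{t-j}]\,\mathbb E[h_{t,j}\varepsilon_t^\top]=0 .$$
Thus $\operatorname{Cov}n_t=\chi\operatorname{Cov}n_t+\Sigma$.

In the same way, $\operatorname{Cov}n^+_t=\sum_j\chi_j\operatorname{Cov}n^+_{t-j}+\Sigma$ for $t\ge1$. The last claim follows by induction. ∎

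For the limit theorem we use learning rates of the form
$$\lambda_t=\lambda_0t^{-a}(1+O(1/t)),\qquad \lambda_0>0,\quad 0<a<1.\tag{8}$$

**Lemma 4.** Assume (8). Let $b$ and $w$ be adapted, square integrable and zero for $t\le0$, with $w=\mathcal Aw+b$. If $\|b_t\|_2=O(\eta_t)$, then $\|w_t\|_2=O(\eta_t)$. The same holds with $o$ in place of $O$.

*Proof.* The sequence $N=w-b=\mathcal Aw$ is an m.d.s. and satisfies $N=\mathcal AN+\mathcal Ab$. Put
$$s_t=\|N_t\|_2^2/\eta_t^2,\qquad s_t'=\|(\mathcal Ab)_t\|_2^2/\eta_t^2 .$$
For $j<t$ we have $\eta_{t-j}/\eta_t\le c_0(1+j)$, and this ratio tends to $1$ for each fixed $j$. By (6), $s_t'$ is $O(1)$ in the first case and $o(1)$ in the second.

Choose $\omega>1$ with $\omega\chi<1$. Young's inequality and (7) give
$$s_t\le\omega\sum_{j<t}\chi_j\Big(\frac{\eta_{t-j}}{\eta_t}\Big)^2s_{t-j}+\frac{\omega}{\omega-1}s_t' .$$
The coefficients of the $s_{t-j}$ are dominated by a summable sequence, and their sum tends to $\omega\chi<1$. Hence $s_t$ is bounded. Taking upper limits then gives
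$$(1-\omega\chi)\limsup s_t\le\frac\omega{\omega-1}\limsup s_t',$$
which proves both claims. ∎

## V. Convergence Analysis of AFL

### A. Finding the recursion

We follow a weighted average of recent models and its increments:
$$z_t=\frac{[x]_t}{m},\qquad v_t=m(z_t-z_{t-1}),\qquad \gamma_t=\frac{\eta_t}{m}.$$
Note that $z_0=x_0$ and $v_t=0$ for $t\le0$.

**Lemma 5.** Let Assumptions 1 and 3 hold with $g=1$. For $t\ge1$ and $1\le k\le K$,
$$v_t=(\mathcal Av)_t-\eta_tG_t,\tag{9}$$
$$x_{t-k}-z_{t-1}=\sum_{j\ge1}(u_{j-k}-1/m)\,v_{t-j}.\tag{10}$$
Moreover, $\mathbb E[v_t\mid\mathcal G_{t-1}]=-\eta_t\bar G_t$, where
$$\bar G_t=\frac1{CI}\sum_{c}\sum_{i<I}\mathbb E[\nabla\mathcal F_c(y_{c,t,i})\mid\mathcal G_{t-1}],$$
and
$$\mathbb E\|z_t-x^*\|^2=\mathbb E\|z_{t-1}-x^*\|^2-2\gamma_t\mathbb E\langle\bar G_t,z_{t-1}-x^*\rangle+\frac{\|v_t\|_2^2}{m^2}.\tag{11}$$

*Proof.* By (5), $v_t=x_t-\sum_kq_kx_{t-k}$. Solving this recursion gives $x_t-x_0=\sum_{j\ge0}u_jv_{t-j}$. Also, $z_{t-1}-x_0=\frac1m\sum_{j\ge1}v_{t-j}$. These two identities give (10).

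By (2), $v_t=\sum_k(p_{t,k}-q_k)(x_{t-k}-x_0)-\eta_tG_t$, which is (9).

The formula for the conditional mean holds because $\mathcal Av$ is an m.d.s. and $S_t$ is independent of the past and of the local runs in round $t$. Expanding the square of $z_t-x^*=z_{t-1}-x^*+v_t/m$ gives (11). ∎

The next lemma controls client drift and reduces the algorithm to a linear recursion without delays.

**Lemma 6.** Let Assumptions 1–3 and (8) hold with $g=1$, and translate so that $x^*=0$. Then $\|x_t-z_t\|_2=O(\eta_t)$, $\|z_t\|_2^2=O(\eta_t)$, and
$$z_t=z_{t-1}-\gamma_t\,(Hz_{t-1}+n_t+e_t+\zeta_t).\tag{12}$$
Here $e$ is an m.d.s. with $\|e_t\|_2\to0$, and $\mathbb E\|\zeta_t\|=O(\eta_t)$.

*Proof.* **Step 1: boundedness.** Condition on all cohorts and delays, and let $b_*=\max_c\|\nabla f_c(0;\xi)\|_2$. If $y$ is independent of $\xi$ and $\lambda\le\mu/L^2$, then
$$\begin{aligned}\|y-\lambda\nabla f_c(y;\xi)\|_2&\le\|y-\lambda(\nabla f_c(y;\xi)-\nabla f_c(0;\xi))\|_2+\lambda b_*\\&\le\sqrt{1-2\lambda\mu+\lambda^2L^2}\,\|y\|_2+\lambda b_*\\&\le(1-\lambda\mu/2)\|y\|_2+\lambda b_*\le\max\{\|y\|_2,\,2b_*/\mu\}.\end{aligned}$$
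Only finitely many rounds have $\lambda_t>\mu/L^2$, and convex combinations do not increase the largest norm. So all global and local iterates are bounded in conditional $L^2$ by a deterministic constant. Removing the conditioning, we get $\|z_t\|_2=O(1)$, $\|G_t\|_2=O(1)$ and $\|y_{c,t,i}-y_{c,t,0}\|_2=O(\eta_t)$.

**Step 2: drift.** Lemma 4 applied to (9) gives $\|v_t\|_2=O(\eta_t)$. By (6) and (10), $\|x_{t-k}-z_{t-1}\|_2=O(\eta_t)$ for $1\le k\le K$. Hence $\|y_{c,t,i}-z_{t-1}\|_2=O(\eta_t)$, and so
$$\|\bar G_t-\nabla\mathcal F(z_{t-1})\|_2=O(\eta_t).$$

**Step 3: rate.** By (11) and strong convexity,
$$\|z_t\|_2^2\le(1-2\mu\gamma_t)\|z_{t-1}\|_2^2+O(\gamma_t^2).$$
Chung's lemma gives $\|z_t\|_2^2=O(\eta_t)$. Smoothness now yields $\|G_t-\varepsilon_t\|_2=O(\sqrt{\eta_t})$. By Assumption 2, $\zeta_t:=\bar G_t-Hz_{t-1}$ satisfies $\mathbb E\|\zeta_t\|=O(\eta_t)$.

**Step 4: the noise.** Let $w_t=v_t+\eta_tn_t$ for $t\ge1$, and $w_t=0$ otherwise. By (9) and Lemma 3,
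$$w_t-(\mathcal Aw)_t=\eta_t(\varepsilon_t-G_t)+\sum_{j<t}h_{t,j}(\eta_t-\eta_{t-j})n_{t-j}+\eta_t\sum_{j\ge t}h_{t,j}n_{t-j}.$$
Each of the three terms is $o(\eta_t)$ in $L^2$. For the first this follows from Step 3, and for the others from (6) and dominated convergence. Lemma 4 therefore gives $\|w_t\|_2=o(\eta_t)$.

Set $e_t=-(w_t-\mathbb E[w_t\mid\mathcal G_{t-1}])/\eta_t$. Since $\mathbb E[w_t\mid\mathcal G_{t-1}]=-\eta_t\bar G_t$, we have $v_t=-\eta_t(\bar G_t+n_t+e_t)$. This is (12). ∎

### B. The exact cost of staleness

**Theorem 1.** Let Assumptions 1–3 and (8) hold, and let $\rho$ be given by (4).

(a) If $a>1/2$, then
$$\sqrt T\,(\bar x_T-x^*)\Rightarrow\mathcal N\big(0,\ \rho\,H^{-1}\Sigma H^{-1}\big).$$

(b) For every $a\in(0,1)$,
$$\frac{x_T-x^*}{\sqrt{\eta_T}}\Rightarrow\mathcal N\Big(0,\ \frac{\rho g}{m}\,V\Big),\qquad\text{where } HV+VH=\Sigma .$$

*Proof.* Take $x^*=0$, and suppose first that $g=1$.

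(a) Dividing (12) by $\gamma_t$ and summing gives
$$H\sum_{t=1}^Tz_{t-1}=-\sum_{t=1}^Tn_t+\sum_{t=1}^T\frac{z_{t-1}-z_t}{\gamma_t}-\sum_{t=1}^T(e_t+\zeta_t).$$
We have $\|z_t\|_2=O(t^{-a/2})$ and $|\gamma_{t+1}^{-1}-\gamma_t^{-1}|=O(t^{a-1})$. Summation by parts then shows that the middle sum is $O(T^{a/2})$ in $L^2$.

By orthogonality, $\sum e_t=o(\sqrt T)$ in $L^2$. Both $\sum\zeta_t$ and $\sum(x_{t-1}-z_{t-1})$ are $O(T^{1-a})$ in $L^1$. Since $1/2<a<1$,
$$\sqrt T\,\bar x_T=-H^{-1}T^{-1/2}\sum_{t=1}^Tn_t+o(1)\quad\text{in }L^1 .$$
Lemma 3 and Lemma 7 (Appendix A), with the constant weights $T^{-1/2}H^{-1}$, give the claim.

(b) Let $\Phi_{T,t}=\prod_{s=t+1}^T(\mathrm{Id}-\gamma_sH)$ and $W_{T,t}=\gamma_T^{-1/2}\gamma_t\Phi_{T,t}$. Iterating (12) gives
$$\gamma_T^{-1/2}z_T=\gamma_T^{-1/2}\Phi_{T,0}z_0-\sum_{t=1}^TW_{T,t}(n_t+e_t+\zeta_t).$$
For fixed $t$, $\Phi_{T,t}$ decays faster than any power of $T$. Applying Chung's lemma entrywise in an eigenbasis of $H$ gives
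$$\sum_tW_{T,t}\Sigma W_{T,t}^\top\to V,\qquad \sum_t\|W_{T,t}\|^2=O(1),$$
$$\sum_t\gamma_t\|W_{T,t}\|=O(\sqrt{\gamma_T}),\qquad \sum_t\gamma_t^2\|W_{T,t}\|^2=O(\gamma_T^2).$$
Thus the initial term vanishes, the $e$-sum vanishes in $L^2$, and the $\zeta$-sum vanishes in $L^1$.

For $2\le t\le T$ we have $\|W_{T,t}-W_{T,t-1}\|\le c_0\gamma_t\|W_{T,t}\|$. The end weights $W_{T,1}$ and $W_{T,T}$ tend to zero. Lemma 7 therefore applies and gives $z_T/\sqrt{\gamma_T}\Rightarrow\mathcal N(0,\rho V)$. Since $\gamma_T=\eta_T/m$ and $\|x_T-z_T\|_2=O(\eta_T)$, part (b) follows.

Now let $g>1$. Then $\alpha=1$, and every $1+\tau_{c,t}$ is almost surely a multiple of $g$. The rounds in the $g$ residue classes form $g$ independent runs of Algorithm 1.

Each run has period $1$, mean $m/g$, and learning rates of the form (8). Its renewal sequence is $(u_{gj})_j$, so it has the same $\chi$. Part (b) follows by applying the first case to each run. For (a), each run contributes an independent Gaussian limit with covariance $\rho H^{-1}\Sigma H^{-1}/g$, and these covariances add. ∎

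Without delays, $\rho=m=g=1$, and Theorem 1 describes synchronous federated averaging. This gives the comparison in the title.

**Corollary 1.** Under the hypotheses of Theorem 1(a), take a standard schedule with $J\ge2$. Whatever the delays, the limiting covariance of $\bar x_T$ is at most $H^{-1}\Sigma_{J-1}H^{-1}$ in the positive semidefinite order. This is the covariance of synchronous training with $J-1$ clients per round.

*Proof.* Lemma 2(c) gives $\rho<J/(J-1)$. By (3),
$$\rho\Sigma_J\preceq\frac{C-J}{(J-1)(C-1)}\Sigma_{\rm het}+\frac{1}{(J-1)I}\Sigma_{\rm loc}\preceq\Sigma_{J-1}.\qquad∎$$

**Remark 2.** Lemma 1 gives $\rho g/m\le1\le\rho$. At equal learning rates, staleness therefore never increases the limiting covariance of the last iterate, and never decreases that of the average. For $g=1$, the improvement in the last iterate comes from the smaller effective step $\eta_t/m$ in (12). At equal effective steps, both estimators lose exactly the factor $\rho$.

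### C. A finite-horizon bound

The factor $\rho$ also appears at finite horizons and without strong convexity. For $g=1$, define
$$\Gamma=\max_{1\le k\le K}\sum_{j\ge1}|u_{j-k}-1/m|,\qquad B=1+2\rho\Gamma .$$
Also let $R=\|x_0-x^*\|$, $\sigma^2=\operatorname{tr}\Sigma$, and $\sigma_1^2=\operatorname{tr}(\Sigma_{\rm het}+\Sigma_{\rm loc}/I)$.

**Theorem 2.** Let Assumptions 1 and 3 hold with $g=1$. Use a constant learning rate $\lambda$ with $\tilde\lambda:=\lambda I\le1/(10LB^2)$, and let $\eta=\alpha\tilde\lambda$. For every $T\ge1$,
$$\mathbb E\mathcal F(\bar x_T)-\mathcal F(x^*)\le\frac{2mR^2}{\eta T}+\frac{4\rho\,\eta\,\sigma^2}{m}+8L\tilde\lambda^2\big(\Gamma\sqrt\rho\,\sigma+\sigma_1\big)^2 .$$

*Proof.* All sequences on which $\mathcal A$ acts below are set to zero for $t\le0$. Write $\|w\|_{(T)}^2=\sum_{t=1}^T\mathbb E\|w_t\|^2$. For arrays indexed by $(c,t,i)$, we also average the squares over $c$ and $i<I$. Put $\gamma=\eta/m$ and
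$$Q=\big\|\nabla f_c(y_{c,t,i};\xi_{c,t,i})-\nabla f_c(x^*;\xi_{c,t,i})\big\|_{(T)},\qquad \Delta=\sum_{t=1}^T\big(\mathbb E\mathcal F(z_{t-1})-\mathcal F(x^*)\big).$$
These quantities are finite, and Jensen's inequality gives $\|G-\varepsilon\|_{(T)}\le Q$.

**Step 1: increments.** For adapted $w$, let $Y_{t,k}=\sum_{j\ge1}(u_{j-k}-1/m)w_{t-j}$. Minkowski's inequality gives $\|Y_{\cdot,k}\|_{(T)}\le\Gamma\|w\|_{(T)}$.

Given $\mathcal G_{t-1}$, the vector $(\mathcal Aw)_t$ is the centered version of $\sum_kp_{t,k}Y_{t,k}$. Its second moment is therefore at most $\sum_kq_k\mathbb E\|Y_{t,k}\|^2$. Hence $\|\mathcal Aw\|_{(T)}\le\Gamma\|w\|_{(T)}$. By (7), each further application of $\mathcal A$ multiplies this bound by $\sqrt\chi$.

By (9), $-v/\eta=n^++\sum_{s\ge0}\mathcal A^s(G-\varepsilon)$. Using Lemma 3 and $1/(1-\sqrt\chi)\le2\rho$, we obtain
$$\|v\|_{(T)}\le\eta\big(\sqrt{\rho T}\,\sigma+BQ\big).\tag{13}$$

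**Step 2: drift.** Set
$$D=\Gamma\|v\|_{(T)}+\tilde\lambda(\sqrt T\sigma_1+Q).$$
The delays are independent of the past and have a fixed law. So by (10), both $\|x_{t-1}-z_{t-1}\|_{(T)}$ and $\|y_{c,t,0}-z_{t-1}\|_{(T)}$ are at most $\Gamma\|v\|_{(T)}$.

Splitting each local gradient into its value at $x^*$ and a remainder gives $\|y_{c,t,i}-y_{c,t,0}\|_{(T)}\le\tilde\lambda(\sqrt T\sigma_1+Q)$. Thus $\|y_{c,t,i}-z_{t-1}\|_{(T)}\le D$.

Let $P=2\Delta+LD^2$. Inserting $\nabla f_c(z_{t-1};\xi_{c,t,i})$ in the definition of $Q$ and using (1) gives
$$Q^2\le2L^2D^2+4L\Delta=2LP .$$
Write $\varsigma=\Gamma\sqrt\rho\,\sigma+\sigma_1$ and $\vartheta=L\tilde\lambda B^2\le1/10$. Since $1+\Gamma B\le B^2$, (13) gives $D\le\tilde\lambda(\varsigma\sqrt T+B^2Q)$. Therefore
$$LD^2\le2L\tilde\lambda^2\varsigma^2T+4\vartheta^2P.\tag{14}$$

**Step 3: descent.** Convexity and smoothness give
$$\langle\nabla\mathcal F_c(y),z-x^*\rangle\ge\mathcal F_c(z)-\mathcal F_c(x^*)-\tfrac L2\|y-z\|^2 .$$
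Summing (11) over $t$, and using (13) and $\gamma\le\tilde\lambda$, we get
$$2\Delta\le\frac{R^2}\gamma+LD^2+2\rho\gamma\sigma^2T+4\vartheta P .$$
Add $LD^2$ to both sides and apply (14). Since $4\vartheta+8\vartheta^2<1/2$,
$$P\le\frac{2R^2}\gamma+4\rho\gamma\sigma^2T+8L\tilde\lambda^2\varsigma^2T .$$

Finally, smoothness and $\|\nabla\mathcal F(z)\|^2\le2L(\mathcal F(z)-\mathcal F(x^*))$ give
$$\mathcal F(x)-\mathcal F(x^*)\le2(\mathcal F(z)-\mathcal F(x^*))+L\|x-z\|^2 .$$
Hence $\sum_{t=1}^T(\mathbb E\mathcal F(x_{t-1})-\mathcal F(x^*))\le P$, and Jensen's inequality completes the proof. ∎

**Remark 3.** Take a standard schedule with $\alpha=1$, $J\ge2$ and $q$ uniform on $\{1,\dots,K\}$. Then $\rho<2$, $\sigma^2\le\sigma_1^2/J$, and $\Gamma<7$ for every $K$ (Appendix B). The admissible learning rates are therefore independent of $K$ up to an absolute constant. Optimizing over $\lambda$ gives
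$$\mathbb E\mathcal F(\bar x_T)-\mathcal F(x^*)=O\Big(\frac{R\sigma_1}{\sqrt{JT}}+\frac{(L\sigma_1^2m^2R^4)^{1/3}}{T^{2/3}}+\frac{mLR^2}{T}\Big),$$
with an absolute implied constant. For other delay laws, $\Gamma$ can be large.

## VI. Case Studies

The values in this section are exact evaluations of the formulas above, not simulation results.

### A. Linear regression with fixed delays

Least squares satisfies Assumptions 1 and 2 when the features are bounded, the responses are square integrable, and each client's second-moment matrix is nonsingular. Take $C=10$, as in the experiments of [1], with $\alpha=1$, uniform cohorts and delays $0,1,\dots,9$. Then $m=11/2$ and $g=1$.

| Cohort size $J$ | 1 | 2 | 5 | 9 | 10 |
|---|---|---|---|---|---|
| Factor for the averaged iterate, $\rho$ | $11/2$ | $11/7$ | $11/10$ | $99/98$ | $1$ |
| Factor for the last iterate, $\rho/m$ | $1$ | $2/7$ | $1/5$ | $9/49$ | $2/11$ |
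| Supremum of $\rho$ over all fixed delays | $\infty$ | $9/5$ | $9/8$ | $81/80$ | $1$ |

Confidence intervals built from the synchronous covariance are too short by the factor $\sqrt\rho$. The correction can be computed from the schedule alone.

### B. Mixing and stratification

For FedAsync ($J=1$), the worst-case factor is exactly $1/(1-\alpha)$. It equals $2$ at $\alpha=1/2$ and $10$ at $\alpha=9/10$. The proof of Lemma 2 shows that rare, very long delays approach this value.

The loss can also be removed. Suppose the clients fall into groups of equal fixed delay, and the server draws the same fraction of each group in every round. Then $p_t$ is deterministic, so $\rho=1$ by Lemma 1.

## VII. Conclusion

Averaging stale models has a first-order statistical cost that adding stale updates does not have. The cost is the scalar $\rho$, and it arises only when the mixture of model versions varies from round to round. For standard schedules it is unbounded only in the case $J=\alpha=1$, and it always amounts to less than one client per round.

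The analysis assumes smooth convex losses, bounded delays, deterministic learning rates, and schedules that are independent across rounds. It does not cover the hinge loss or the cohort-dependent learning rate used in the experiments of [1]. Nor does it cover queueing systems, in which the number of clients receiving each version is fixed and the delays are correlated over time. Determining the corresponding factor for such systems remains open.

## Appendix

### A. A weighted central limit theorem

The following is a standard consequence of the martingale central limit theorem. We include the proof for completeness.

**Lemma 7.** Let $n$ be a stationary ergodic m.d.s. with covariance $\Lambda$, adapted to the i.i.d. inputs as in Lemma 3. Let $W_{T,t}$ be deterministic matrices that vanish unless $1\le t\le T$. Suppose that
$$\sum_t\|W_{T,t}\|^2=O(1),\qquad \sum_{t\in\mathbb Z}\|W_{T,t}-W_{T,t-1}\|^2\to0,\qquad \sum_tW_{T,t}\Lambda W_{T,t}^\top\to\Lambda_\infty .$$
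Then $\sum_tW_{T,t}n_t\Rightarrow\mathcal N(0,\Lambda_\infty)$.

*Proof.* Let $\pi_{T,t}$ be the product of any two entries of $W_{T,t}$. Then $\sum_t|\pi_{T,t}|=O(1)$, and Cauchy–Schwarz gives $\sum_t|\pi_{T,t}-\pi_{T,t-1}|\to0$. In particular, $\max_t\|W_{T,t}\|\to0$. Together with stationarity and square integrability, this gives the Lindeberg condition.

Let $Z_t$ be an entry of $\mathbb E[n_tn_t^\top\mid\mathcal G_{t-1}]-\Lambda$. This sequence is stationary, ergodic, integrable and centered. For fixed $N$, replacing $Z_t$ by $\frac1N\sum_{l<N}Z_{t+l}$ changes $\sum_t\pi_{T,t}Z_t$ by $o(1)$ in $L^1$, because the total variation of $\pi_{T,\cdot}$ tends to zero. Thus
$$\limsup_T\mathbb E\Big|\sum_t\pi_{T,t}Z_t\Big|\le c_0\,\mathbb E\Big|\frac1N\sum_{l<N}Z_l\Big| .$$
The right side tends to zero as $N\to\infty$ by the ergodic theorem. The summed conditional covariances therefore converge to $\Lambda_\infty$, and the martingale central limit theorem applies. ∎

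### B. The constant $\Gamma$ for uniform staleness

Let $q_k=1/K$ for $1\le k\le K$, so that $m=(K+1)/2$. For $1\le j\le K$ we have $u_j=K^{-1}(1+1/K)^{j-1}$. This first block of $K$ values lies in an interval of length at most $(e-1)/K$.

For $1\le j\le K$,
$$u_{K+j}=\frac1K\sum_{i=j}^Ku_i+\frac1K\sum_{s<j}u_{K+s}.$$
So $u_{K+j}$ is a convex combination of $u_1,\dots,u_K$. The coefficient of $u_i$ is at least $1/K$ if $i\ge j$. If $i<j$, the terms with $s\le i$ contribute at least $i/K^2$. In both cases the coefficient is at least $i/K^2$.

These common lower bounds sum to more than $1/2$, so the range of the second block is at most half that of the first. The same argument applies to all later blocks. The ranges are nested and contain the limit $1/m$, which gives $\sum_{j\ge1}|u_j-1/m|\le2(e-1)$. Therefore
$$\Gamma\le\frac{K-1}{m}+1+2(e-1)<7 .$$
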